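# Deterministic Selection of Long-Run States in Stochastic Imitation Dynamics with a Long Delay

Claude

*Autonomous unpublished manuscript*

## Abstract

We study populations of $N$ agents who revise their strategies using information that is about $r$ time units old, and who choose every strategy with probability at least $\mu$. Such processes follow a delay differential equation over bounded time intervals. When this equation has several attractors, the one observed in the long run normally depends on microscopic details that the equation does not record. We show that a long delay can remove this dependence.

We define *spreading* sets in terms of the equation alone. If $N$ is large and $r\ge C\log(1/\mu)$, then under every microscopic rule the population lies in a given spreading set, at each large time, with probability exponentially close to one. For cooperative bistable equations that contract when the information is prescribed, one of the two stable states is selected in this way unless two deterministic lags coincide. With two strategies, the order $\log(1/\mu)$ is optimal.

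We give two applications. Under proportional imitation with rare mutations, a long delay lowers the benefit-to-cost ratio needed for cooperation in the $n$-player stag hunt from $2^{n-1}$ to $2$. In generic symmetric two-player supermodular games, rules that approach best replies select the global game equilibrium, provided that the delays fill a wide and distant window shaped like the difference of the players' signal errors.

## 1 Introduction

Evolutionary game theory describes a large population in two ways: by a random process of individual revisions, and by its mean-field equation. Benaïm and Weibull (2003) proved that the two stay close over bounded time intervals, except with exponentially small probability.

In a game with several stable equilibria, this does not tell us where the population spends most of its time. The theory of stochastic stability (Kandori, Mailath and Rob, 1993; Young, 1993) settles that question by comparing rare transitions. Its answer depends on how mistakes are modelled. Bergin and Lipman (1996) showed that state-dependent mutations can select any strict equilibrium, and two processes with the same mean field can have different long-run states.

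Aydogmus and Kang (2023) extended the approximation theorem to agents with memory. They obtained delay equations as mean fields, exponential lower bounds on exit and fixation times, and the delayed replicator equation as an example. Their bounds apply to each attractor separately and do not compare attractors. Stochastic stability with delays has been analysed in particular models by Miękisz and Wesołowski (2011) and by Miękisz, Matuszak and Poleszczuk (2014), who found that a delay can change the outcome. Mohamadichamgavi and Broom (2024) computed fixation probabilities for a delayed Moran process, and Lipshutz (2018) bounded exit times of delayed diffusions through a quasipotential. We know of no earlier theorem in which the delay equation itself chooses between the attractors of a finite population.

Here we prove that it does so when the delay is long and the equation has a spreading set. Theorem 1 covers arbitrary history-dependent rules with a Lipschitz mean field and a positive mutation rate. It needs no small-noise limit and no relation between the population size and the delay. Theorem 2 finds the selected state of cooperative bistable equations, under a contraction hypothesis and apart from ties. Proposition 1 shows that, for two strategies, the required delay has the right order. Theorems 3 and 4 give explicit criteria for imitation with rare mutations and for supermodular games with widely distributed delays.

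The mechanism is as follows. A spell of play near an equilibrium is echoed one delay later, and the two ends of the spell are echoed with different lags. If the end is postponed more than the beginning, the spell grows at each repetition. Creating one such spell has a cost that does not depend on $r$. Removing it after it has filled the memory has a cost proportional to $r$.

Several ingredients come from elsewhere.

- Reading a long delay as a space variable is due to Arecchi et al. (1992). Fronts in bistable delay equations were studied by Grotta-Ragazzo, Malta and Pakdaman (2010) and by Giacomelli et al. (2012).
- In spatial games, selection by growing domains appears in Ellison (1993), Hofbauer (1999) and Morris (2000). Lee, Szeidl and Valentinyi (2003) showed that it withstands state-dependent mutations. Oyama and Takahashi (2015) relate contagion to incomplete information. Our population has no spatial structure.
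- The proof of Theorem 1 adapts the block constructions used by Durrett and Neuhauser (1994), with a counting argument in the manner of Toom (1980).
- The proof of Theorem 2 uses the recursion of Weinberger (1982) and the counter-propagation idea of Fang and Zhao (2015).

Section 2 sets up the model. Section 3 contains the general results and Section 4 the applications. Section 5 discusses their scope, and the proofs are collected in Section 6.

## 2 Notation and the Model

Let $S=\{1,\dots,d\}$, $d\ge2$, be the set of strategies, and let $\Delta$ be the simplex with vertices $e_1,\dots,e_d$. We use the maximum norm. A *profile* is a Borel map from $\mathbb R$ to $\Delta$. A *window* is a probability measure $\nu$ on an interval $[-w,w]$, and $(\nu*x)(t)=\int x(t-v)\,\nu(dv)$.

Throughout, $F:\Delta\times\Delta\to\mathbb R^d$ is Lipschitz, $\sum_iF_i=0$, and $F_i(x,y)>0$ whenever $x_i=0$. For any profile $y$, solutions of $\dot x=F(x,y(t))$ therefore remain in $\Delta$. After one unit of time they lie in a fixed compact subset of its interior.

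### 2.1 Stochastic model

There are $N$ agents, and $\delta=1/N$. At each time $\tau\in\{0,\delta,2\delta,\dots\}$ one uniformly chosen agent revises her strategy. The vector $X(t)$ of population shares is constant on each interval $[\tau,\tau+\delta)$. Given a window $\nu$ and a delay $r\ge w$, the agents' information at time $t$ is
$$\bar X(t)=(\nu*X)(t-r).$$
The case $w=0$ is a single discrete delay. The initial history on $[-r-w,0]$ is arbitrary.

Let $\mathcal F_\tau$ be the history up to time $\tau$. Write $p_{ij}(\tau)$ for the conditional probability that the revising agent uses $j$ and chooses $i$, so that $\sum_ip_{ij}=X_j$. These probabilities form a *rule*. They may depend on $N$, on time and on the whole history. We impose two assumptions.

- **A1 (mean field).** $\bigl|\sum_j(p_{ij}-p_{ji})(\tau)-F_i(X(\tau),\bar X(\tau))\bigr|\le\eta$ for all $i$ and $\tau$.
- **A2 (mutation).** $p_{ij}(\tau)\ge\mu X_j(\tau)$ for all $i,j$ and $\tau$, including $i=j$.

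Here $0<\mu\le1/2$. If A1 holds with $\eta=0$, we call $F$ the *exact* mean field of the rule.

### 2.2 Mean-field equations and spreading sets

The mean-field equation is
$$\dot x(t)=F\bigl(x(t),(\nu*x)(t-r)\bigr).\tag{1}$$
The functions $x^n(u)=x(nr+u)$ satisfy
$$\dot x^{n+1}=F(x^{n+1},\nu*x^n),\tag{2}$$
a system in which $r$ does not appear. A *cascade* is a sequence of profiles $x^0,\dots,x^K$ such that $x^1,\dots,x^K$ are Lipschitz and (2) holds almost everywhere on $\mathbb R$.

**Definition.** A nonempty relatively open set $U\subset\Delta$ is *spreading* if there are $K\ge1$ and compact intervals $I,J$ with $|J|>|I|$ such that every cascade with $x^0(I)\subset\overline U$ satisfies $x^K(J)\subset U$.

Nothing is assumed about $x^0$ outside $I$. The property depends only on $F$ and $\nu$.

## 3 From the Delay Equation to the Long Run

### 3.1 Selection of spreading sets

**Theorem 1.** *Let $U$ be spreading. There are positive constants $\eta,\gamma,C,N_0$, depending only on $F$, $\nu$ and $U$, with the following property. If a rule satisfies A1 and A2, $N\ge N_0$ and $r\ge C\log(1/\mu)$, then for every initial history*
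$$\Pr[X(t)\notin U]\le e^{-\gamma N}\qquad\text{for all }t\ge Cr^2+\mu^{-CN}.\tag{3}$$

The proof is in Section 6.1. In particular, every stationary version of the process lies in $U$ with probability at least $1-e^{-\gamma N}$, whatever other attractors (1) may have.

### 3.2 Results on bistable equations

We now use the coordinates $z_k=x_{k+1}+\dots+x_d$, $1\le k<d$, in both arguments, and write $f(z,y)$ for $F$ in these coordinates. The componentwise order is stochastic dominance. It makes $\Delta$ a lattice with least element $\mathbf 0$ and greatest element $\mathbf 1$. We write $z\ll z'$ if the inequality is strict in every component.

- **B1 (cooperativity).** $f$ is $C^1$, the off-diagonal entries of $\partial_zf$ are nonnegative, and all entries of $\partial_yf$ are positive when $z$ is interior.
- **B2 (contraction for prescribed information).** There are $\Lambda,\lambda>0$ such that, for every profile $y$ and every solution of $\dot z=f(z,y(t))$, the fundamental matrix of $\dot v=\partial_zf\,v$ satisfies $\|\Phi(t,s)\|\le\Lambda e^{-\lambda(t-s)}$ for $t\ge s$.

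By B2 and the convexity of $\Delta$, solutions with the same input approach each other exponentially fast. Hence for each profile $x$ the equation $\dot z=f(z,\nu*x)$ has exactly one solution $\mathbb R\to\Delta$. We denote it by $Qx$, so that cascades are the orbits of $Q$.

A constant profile $y$ is mapped to an interior constant $h(y)$. The matrix $Dh=\int_0^\infty e^{s\partial_zf}\partial_yf\,ds$ has positive entries. The rest points of (1) are the fixed points of $h$. The least and greatest of them are $z_-=\lim h^n(\mathbf 0)$ and $z_+=\lim h^n(\mathbf 1)$.

- **B3 (bistability).** $z_-\ne z_+$. The spectral radius of $Dh$ is less than one at $z_\pm$, and greater than one at every other fixed point.

Let $H$ be the profile equal to $\mathbf 0$ on $(-\infty,0)$ and to $\mathbf 1$ on $[0,\infty)$.

**Theorem 2.** *Assume B1–B3, and let $\nu$ be any window.*

*(a) There are real numbers $c_\uparrow$ and $c_\downarrow$ such that, as $n\to\infty$,*
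$$(Q^nH)(nc)\to\begin{cases}z_-,&c<c_\uparrow,\\ z_+,&c>c_\uparrow,\end{cases}\qquad \bigl(Q^n(\mathbf 1-H)\bigr)(nc)\to\begin{cases}z_+,&c<c_\downarrow,\\ z_-,&c>c_\downarrow.\end{cases}$$

*(b) If $c_\uparrow<c_\downarrow$, then $z_+$ has arbitrarily small spreading neighbourhoods, so the conclusion of Theorem 1 holds for every neighbourhood of $z_+$. If $c_\downarrow<c_\uparrow$, the same is true of $z_-$.*

*(c) Suppose that $\tilde f$ also satisfies B1–B3, that $\tilde f\gg f$ whenever $z$ is interior, and that $\tilde z_-\ll z_+$. Then $\tilde c_\uparrow<c_\uparrow$ and $\tilde c_\downarrow>c_\downarrow$.*

The proof is in Section 6.2. The numbers $c_\uparrow$ and $c_\downarrow$ are the lags with which upward and downward switches are echoed. The state that is entered with the smaller lag is selected. Part (c) shows that a small increase of $f$ breaks a tie.

Two standard families satisfy B1 and B2.

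- For two strategies, take $f=z(1-z)g(y)+\mu(1-2z)$ with $g\in C^1$ and $g'>0$. The variable $\xi=\log\frac z{1-z}$ obeys $\dot\xi=g(y)-2\mu\sinh\xi$, which gives B2. If $g(0)<0<g(1)$ and $\mu$ is small, then $f(z,z)$ has exactly three zeros, all simple, and B3 holds.
- For logit choice in a strictly supermodular game, $f=h(y)-z$, so B2 is immediate. Each entry of $Dh$ is a positive multiple of the covariance of two nonconstant increasing functions on $S$, which gives B1 (compare Hofbauer and Sandholm, 2002).

When the delay is much shorter than $\log(1/\mu)$, the mean field no longer determines the outcome.

**Proposition 1.** *Let $d=2$ and assume B1–B3. Suppose that $F$ is the exact mean field of a rule $p_{ij}(X,\bar X)$ that satisfies A2 with some positive constant. For each $b>z_-$ there are $C'$ and $N_1$ with the following property. If $\log(1/\mu)\ge C'(r+1)$, then some rule with exact mean field $F$ satisfies A2 with this $\mu$ and has*
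$$\limsup_{t\to\infty}\Pr[X_2(t)>b]\le2e^{-N}\qquad(N\ge N_1).$$
*The symmetric statement holds for $z_+$.*

This is proved in Section 6.3.

## 4 Delayed Replicator Equations and Global Games

### 4.1 Replicator equations with a fixed window

Let $\pi:\Delta\to\mathbb R^d$ be a Lipschitz payoff function, scaled so that $|\pi_i-\pi_j|\le1/2$. For $\mu\le1/(2d)$, proportional imitation with mutation is the rule
$$p_{ij}=X_iX_j\,[\pi_i(\bar X)-\pi_j(\bar X)]_++\mu X_j\qquad(i\ne j).\tag{4}$$
With $\mu=0$ this is the replicator rule of Aydogmus and Kang (2023). For $\mu>0$ it satisfies A2, and its exact mean field is
$$F_i(x,y)=x_i\bigl(\pi_i(y)-x\cdot\pi(y)\bigr)+\mu(1-dx_i).\tag{5}$$
The next criterion requires neither cooperativity nor bistability.

**Theorem 3.** *Fix a window, and suppose that the strategy $s$ satisfies*
$$\min_{j\ne s}\bigl(\pi_s(e_s)-\pi_j(e_s)\bigr)>\max_{j\in S,\ y\in\Delta}\bigl(\pi_j(y)-\pi_s(y)\bigr).\tag{6}$$
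*For each small $\varepsilon>0$ there is $\mu_0>0$ such that $\{x_s>1-\varepsilon\}$ is spreading for (5) whenever $0<\mu\le\mu_0$.*

Condition (6) says that every deviation from $s$ loses more than the largest regret that $s$ can cause.

### 4.2 The stag hunt as an example

Agents meet in groups of $n\ge2$. Hunting stag costs $c$, and it pays $b$ if the whole group takes part, where $0<c<b\le1/2$. Hunting hare pays zero. When the perceived share of stag hunters is $y$, their advantage is $g(y)=by^{n-1}-c$.

**Corollary 1.** *Consider the rule (4) with a fixed window, and let $0<\varepsilon<1/2$. For every sufficiently small $\mu>0$ the following hold.*

*(a) Suppose $b/c\neq2$. There is $\gamma>0$ such that, for all large $N$ and $r$ and then for each large $t$, with probability at least $1-e^{-\gamma N}$ the share of stag hunters is above $1-\varepsilon$ if $b/c>2$, and below $\varepsilon$ if $b/c<2$.*

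*(b) Suppose $r=w=0$. With stationary probability tending to one as $N\to\infty$, this share is above $1-\varepsilon$ if $b/c>2^{n-1}$, and below $\varepsilon$ if $b/c<2^{n-1}$.*

For $2<b/c<2^{n-1}$, the same agents therefore defect when their information is current and cooperate when it is old. Theorem 3 and Corollary 1 are proved in Section 6.4.

### 4.3 Wide windows and the global game selection

Let $A=(a_{ij})$ be *supermodular*, meaning that $a_{kj}-a_{ij}$ is nondecreasing in $j$ whenever $k>i$. Consider the symmetric two-player games with payoffs $\pi_i^\theta(y)=(Ay)_i+\theta i$, for $\theta\in\mathbb R$.

We recall the global game of Carlsson and van Damme (1993), in the simplified form used by Frankel, Morris and Pauzner (2003). A state has a uniform prior on $\mathbb R$. Each player observes it with an error $\sigma\xi$, where the two copies of $\xi$ are independent and have a common density on $[-\frac12,\frac12]$. Her signal is her own parameter $\theta$.

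Let $\kappa$ be the density of the difference of the two copies of $\xi$. It is even and vanishes outside $[-1,1]$. A *monotone equilibrium* is a nondecreasing map $\phi:\mathbb R\to S$ such that, for every $u$, the strategy $\phi(u)$ played at the signal $\sigma u$ maximizes
$$i\mapsto\int a_{i,\phi(u-v)}\,\kappa(v)\,dv+\sigma ui.\tag{7}$$
We call $s$ a *global game selection at $\theta$* if, along some sequence $\sigma\to0$, monotone equilibria prescribe $s$ at all signals in a fixed neighbourhood of $\theta$. Frankel, Morris and Pauzner proved that the limit of equilibria is essentially unique. Our proof does not use this fact.

For a payoff function $\pi$, put $R(x,y)=\max_i\pi_i(y)-x\cdot\pi(y)$. Call $F$ *$\varrho$-responsive* if there is $T$ such that, for every fixed $y$, every solution of $\dot x=F(x,y)$ has $R(x(T),y)\le\varrho$. This only asks that the population nearly solve a decision problem with constant payoffs.

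The imitation field (5) is $3d^2\mu$-responsive (Lemma 4). The logit field with noise level $\beta$ is $\varrho$-responsive for every $\varrho>\beta\log d$.

**Theorem 4.** *Let $A$ be supermodular.*

*(a) A global game selection exists for all but at most $d-1$ values of $\theta$.*

*(b) Let $s$ be such a selection at $\theta$. For each small $\varepsilon>0$ there is $\varrho>0$ with the following property. If $F$ is $\varrho$-responsive for $\pi^\theta$, then for all sufficiently large $w$ the set $\{x_s>1-\varepsilon\}$ is spreading for the window $\nu(dv)=w^{-1}\kappa(v/w)\,dv$.*

Part (a) is standard, and both parts are proved in Section 6.5. Together with Theorem 1, part (b) shows that myopic agents with sufficiently old information reach the equilibrium chosen by Bayesian players with private signals. The spread of the delays plays the part of the signal noise.

## 5 Conclusion and Discussion

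When a spreading set exists and the delay is long, the deterministic approximation determines the long-run state of the finite population. Under B1–B3, such a set surrounds one of the two stable states unless $c_\uparrow=c_\downarrow$.

The order of the parameters matters in the applications. In Theorem 3 the window is fixed and mutations are then made rare. In Theorem 4 the mean field is fixed and the window is then made wide. In both cases $N$ and $r$ are chosen last, independently of each other. The field (5) contains $\mu$, so for that field the constants of Theorem 1 depend on $\mu$.

Our results have several limits. The waiting time in (3) is exponential in $N$. Assumption A2 excludes absorbing states, and the continuity of $F$ excludes exact best replies. We do not treat the tie $c_\uparrow=c_\downarrow$. With three or more stable states we have only the criteria of Section 4, and we do not claim that a small spreading set always exists.

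## 6 Proofs

### 6.1 Proof of Theorem 1

We begin with a percolation estimate in a strip.

**Lemma 1.** *Let $m\ge3$ and $W=\{0,\dots,m-1\}$. Suppose that sites of $W\times\{1,2,\dots\}$ are blocked at random, and that each finite set $E$ is entirely blocked with probability at most $q^{|E|}$. Put $G_0=\{0\}$. Let $G_g$ consist of those $u\in W$ for which $(u,g)$ is not blocked and $|u-u'|\le1$ for some $u'\in G_{g-1}$. Then, with $C_0=2^{17}$,*
$$\Pr[u\notin G_g]\le C_0q+g(C_0q)^m\qquad(u\in W,\ g\ge2m).$$

*Proof.* We may assume $C_0q<1$. A *gap* in row $j$ is a maximal interval of $W\setminus G_j$. Row $0$ has a single gap $P_0$, of length $m-1$. The *core* of a gap $P$ is the set of $v\in W$ with $\{v-1,v,v+1\}\cap W\subset P$. If $P\ne W$ has a nonempty core, then the core is shorter than $P$ by one or two sites, and it determines $P$.

Each gap in a row $j\ge1$ is a disjoint union of nonempty cores of gaps in row $j-1$ and of further sites, all of which are blocked. Declare these gaps and sites to be its children, ordered from left to right.

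Suppose $u\notin G_g$. If $G_j=\emptyset$ for some $j\le g$, take as root the gap $W$ in the first such row. Otherwise take the gap in row $g$ that contains $u$. The descendants of the root $P$ form a plane tree in which no other gap equals $W$. Its leaves are $b$ distinct blocked sites and possibly $P_0$. Let $k$ be the number of its gaps in rows $j\geq1$.

Every gap other than the root loses at least one site on passing to its core. Adding lengths gives the following bounds.

- If $P_0$ is absent, then $b\ge|P|+k-1$. In particular, $b\geq m$ when $P=W$.
- If $P_0$ is present, then $b\ge|P|+k-m+1$, and $k$ is at least the row number of $P$. When $P=W$, this gives $b>k$. Otherwise $k\ge g\ge2m$, so $b\ge k/2\ge m$.

In every case $b\ge1$ and $k\le2b$, so the tree has at most $3b$ edges.

Label each vertex other than the root as a blocked site, as $P_0$, or as a gap losing one or two sites. There are at most $\sum_{e\le3b}16^e\le2\cdot4096^b$ labelled plane trees. The labels determine all lengths. The position of the root then determines all positions, including those of the blocked leaves.

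If $P\ne W$, the root has at most $|P|\le b$ possible positions. If $P=W$ and $P_0$ is present, it has at most $b$ possible rows. In the remaining case it has at most $g$ possible rows, and $b\ge m$. The probability is therefore at most
$$\sum_{b\ge1}4b(4096q)^b+2g\sum_{b\ge m}(4096q)^b\le C_0q+g(C_0q)^m.\qquad\square$$

Translates of cascades are cascades. The spreading property can thus be applied to any interval at least as long as $I$, and each application adds $|J|-|I|$ to the length. After increasing $K$, we may assume that $I=[0,\ell]$ for an integer $\ell\ge1$, and that $J=[a-2,a+\ell+2]$ for some real $a$. Put $m=\lfloor Kr+a\rfloor$.

Let $M$ be the martingale
$$M(\tau)=X(\tau)-X(0)-\sum_{0\le\tau'<\tau}E\bigl[X(\tau'+\delta)-X(\tau')\mid\mathcal F_{\tau'}\bigr].$$
Given a positive integer $B$, set $\eta=1/B$ and use the following terms for integers $j,n\ge0$.

- The interval $[j,j+1]$ is *faulty* if $\|M(\tau)-M(j)\|>\eta$ for some $\tau$ in it.
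- The integer $n$ is *blocked* if a faulty interval meets $n+kr+(-B,B)$ for some $1\le k\le K$.
- The integer $n$ is *good* if $X([n,n+\ell])\subset U$.

**Lemma 2.** *There is $B$, depending only on $F$, $\nu$ and $U$, such that the following holds under A1 for all $N\ge B$, $r\ge w$ and $n\ge B$. If $n$ is good and not blocked, then $n+m-1$, $n+m$ and $n+m+1$ are good.*

*Proof.* Since $[m-1,m+\ell+1]\subset Kr+J$, it suffices to show that $X(n+Kr+J)\subset U$. Suppose that for every $B$ this fails for some $N$, $r$, $n$ and some sample path. Put $x_B^k(u)=X(n+kr+u)$ for $0\le k\le K$.

At nonnegative times, $\|X(t)-X(t')\|\le|t-t'|+\delta$. By the Arzelà–Ascoli argument, along a subsequence the $x_B^k$ converge locally uniformly to Lipschitz profiles $x^k$.

Fix $u$ and $k\ge1$. For large $B$, assumption A1 and the absence of faults give
$$x_B^k(u)-x_B^k(0)=\int_0^uF\bigl(x_B^k,\nu*x_B^{k-1}\bigr)\,dv+O\bigl((1+|u|)/B\bigr).$$
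So the limit is a cascade. It satisfies $x^0(I)\subset\overline U$. Because $J$ is compact and $U$ is open, it also satisfies $x^K(J)\not\subset U$. This contradicts the spreading property. $\square$

Fix this $B$. Take $C$ large enough that $r\ge B+\ell+1$ and $m\geq3$.

*Blocked sites are rare.* Each coordinate of $M$ has increments bounded by $2\delta$. By the maximal Azuma–Hoeffding inequality, $[j,j+1]$ is faulty with conditional probability at most $q_0=2d\,e^{-\eta^2N/8}$, given $\mathcal F_j$. By successive conditioning, any $p$ specified intervals are all faulty with probability at most $q_0^p$.

The intervals that can block $n$ have left endpoints in a set $n+D$, where $D\subset[\ell,\infty)$ and $|D|\le D_0:=K(2B+2)$. If all elements of a finite set $E$ are blocked, choose a faulty interval for each. There are at most $D_0^{|E|}$ choices, and each uses at least $|E|/D_0$ distinct intervals. Hence, for large $N$ and $E\subset[j,\infty)$,
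$$\Pr[\text{all of }E\text{ is blocked}\mid\mathcal F_{j+\ell}]\le q^{|E|},\qquad q=D_0\,q_0^{1/D_0}.\tag{8}$$
For large $N$ we also have $C_0q\le e^{-\gamma_1N}$, where $\gamma_1=\eta^2/(16D_0)$.

*Good sites appear.* For large $N$, the set $U$ contains a possible population state. Suppose that $k\ge1$ agents must switch in order to reach it. By A2, the next step reduces $k$ with probability at least $\mu k/N$. Also, any step leaves the state unchanged with probability at least $\mu$. Since $N!/N^N\ge e^{-N}\ge\mu^{2N}$,
$$\Pr[j+1\text{ is good}\mid\mathcal F_j]\ge\mu^{(\ell+3)N}.\tag{9}$$
Put $T=(\ell+1)\lceil N\mu^{-(\ell+3)N}\rceil$. Then $T\le\mu^{-C_1N}$, with $C_1$ depending only on $\ell$. By repeated use of (9), any interval $[j,j+T]$ contains a good integer with probability at least $1-e^{-N}$.

*Conclusion.* Let $n=\lfloor t\rfloor$. If $C$ is large, the condition on $t$ in (3) gives $n-2m^2-T\ge B$. Let $n_0$ be the first good integer in $[n-2m^2-T,\,n-2m^2]$, if there is one. The event $\{n_0=j\}$ belongs to $\mathcal F_{j+\ell}$.

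Condition on this event, and identify the site $(u,g)$ with the integer $n_0+gm+u$. By (8), Lemma 1 applies. If $n_0$ is not blocked, Lemma 2 shows by induction that every site of every $G_g$ is good. The integer $n$ lies in a row $g$ with $2m\le g\le2m+T$. Therefore
$$\Pr[X(t)\notin U]\le e^{-N}+q+C_0q+\bigl(2m+\mu^{-C_1N}\bigr)e^{-\gamma_1Nm}.$$
For large $C$, the hypothesis on $r$ gives $m-1\ge(C_1/\gamma_1)\log(1/\mu)$. The right side is then at most $e^{-\gamma_1N/2}$ for $N\ge N_0$. $\square$

### 6.2 Proof of Theorem 2

#### 6.2.1 Properties of $Q$

Differentiate $Q$ along the segment joining two profiles $\tilde x$ and $x$. Variation of constants gives
$$Qx(u)-Q\tilde x(u)=\int_0^\infty k(u,s)\,\bigl(\nu*(x-\tilde x)\bigr)(u-s)\,ds.\tag{10}$$
Here $k(u,s)$ is the average over the segment of $\Phi(u,u-s)\,\partial_yf$, with $\partial_yf$ evaluated at time $u-s$. By B1 its entries are nonnegative, and by B2 they are uniformly $O(e^{-\lambda s})$. We obtain three properties.

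**(Q1)** $Q$ preserves order and commutes with translations. Hence it maps nondecreasing profiles to nondecreasing profiles.

**(Q2)** $Q$ is continuous under pointwise convergence of sequences. In particular, $Qx(\pm\infty)=h(x(\pm\infty))$ for monotone $x$.

**(Q3)** Let $h(p)=p$, and let $x_j$ and $\tilde x_j$ tend pointwise to $p$. For fixed $n$ and $u$,
$$Q^nx_j(u)-Q^n\tilde x_j(u)=L_p^n(x_j-\tilde x_j)(u)+o\bigl(\|x_j-\tilde x_j\|_\infty\bigr).$$

In (Q3), $L_p$ is the linear operator (10) with kernel $k_p(s)=e^{s\partial_zf}\partial_yf$, evaluated at $(p,p)$. This kernel has positive entries and integral $Dh(p)$. To prove (Q3), note that by (Q2) the kernels in (10) tend pointwise to $k_p$. Then use dominated convergence and induction on $n$.

Let $v_\pm\gg0$ be Perron eigenvectors of $Dh(z_\pm)$. For small $\varepsilon>0$ put $a=z_+-\varepsilon v_+$ and $b=z_-+\varepsilon v_-$. Then $h(a)\gg a$ and $h^n(a)\uparrow z_+$, while $h(b)\ll b$ and $h^n(b)\downarrow z_-$.

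Let $\alpha_0=a1_{[0,\infty)}$. Let $\beta_0$ equal $b$ on $(-\infty,0)$ and $\mathbf 1$ elsewhere. Thus $\alpha_0\le H\le\beta_0$. Write $Q_cx=(Qx)(\cdot+c)$.

#### 6.2.2 A switch has a single lag

**Lemma 3.** *If $c_1<c_2$, then $Q^n\alpha_0(nc_2)\to z_+$ or $Q^n\beta_0(nc_1)\to z_-$.*

*Proof.* **Step 1.** Define
$$\alpha_{n+1}=\alpha_0\vee Q_{c_2}\alpha_n,\qquad\beta_{n+1}=\beta_0\wedge Q_{c_1}\beta_n.$$
The first sequence increases and the second decreases. Their limits $\alpha$ and $\beta$ are nondecreasing profiles with values between $z_-$ and $z_+$, and
$$Q_{c_2}\alpha\le\alpha,\qquad\alpha(+\infty)=z_+,\qquad Q_{c_1}\beta\ge\beta,\qquad\beta(-\infty)=z_-.$$
By (Q2), $p=\alpha(-\infty)$ and $p'=\beta(+\infty)$ are fixed points of $h$.

Suppose $p=z_+$, so that $\alpha\equiv z_+$. Then $Q_{c_2}\alpha_k\ge\alpha_0$ for some $k$. Consequently $Q_{c_2}^j\alpha_k=\alpha_{k+j}\to z_+$ pointwise as $j\to\infty$.

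The limits of $\alpha_k$ at $-\infty$ and $+\infty$ are $h^k(\mathbf 0)$ and $h^k(a)$. Those of $Q_{c_2}^{k+1}\alpha_0$ are strictly larger in every component. So $Q_{c_2}^{k+1}\alpha_0$ dominates a translate of $\alpha_k$, and the first alternative follows.

In the same way, $p'=z_-$ gives the second alternative. We now assume $p\ne z_+$ and $p'\ne z_-$, and derive a contradiction.

**Step 2: $p'\le p$.** Put $\beta^s=\beta(\cdot-s)$. For all $n$ and $s$,
$$\beta^s-\alpha\le\beta^{s-n(c_2-c_1)}-\alpha\le Q_{c_2}^n\beta^s-Q_{c_2}^n\alpha.\tag{11}$$
We claim that $D_j=\|(\beta^j-\alpha)_+\|_\infty$ vanishes for some positive integer $j$. Otherwise, choose $u_j$ with $\|(\beta^j-\alpha)_+(u_j)\|\ge\frac34D_j$. Fix $n$ with $\|Dh(z_\pm)^n\|<\frac12$. Along a subsequence, $u_j\to+\infty$ or $u_j-j\to-\infty$.

In the first case, bound the right side of (11) by $Q_{c_2}^n(\beta^j\vee\alpha)-Q_{c_2}^n\alpha$. The profiles $\beta^j\vee\alpha$ and $\alpha$ differ by $D_j$ in the supremum norm. Recentred at $u_j$, both tend pointwise to $z_+$. By (Q3), $\frac34D_j\le(\frac12+o(1))D_j$, which is impossible. In the second case, argue in the same way with $\beta^j$ and $\beta^j\wedge\alpha$, which tend to $z_-$.

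Thus $\beta^j\le\alpha$ for some $j$. By (11), $\beta^{j-n(c_2-c_1)}\le\alpha$ for every $n$, and so $p'\le p$.

**Step 3: $p'=p$.** By Step 2, neither point is $z_-$ or $z_+$. If they differ, then $p'\ll p$. Move slightly up from $p'$ along its Perron eigenvector. By B3, the $h$-orbit of the resulting point increases strictly to a fixed point $p''$ with $p'\ll p''\le p$.

The spectral radius at $p''$ also exceeds one. If $l\gg0$ is a left Perron eigenvector there, then $l\cdot(p''-h(z))>l\cdot(p''-z)$ for all $z\ll p''$ near $p''$. This is incompatible with an orbit that increases to $p''$.

**Step 4.** Let $Dh(p)v=\rho v$ with $\rho>1$ and $v\gg0$, and write $L=L_p$. We claim that there are an integer $n$ and a real number $u_*$ with
$$L^n(v1_{[0,\infty)})(u_*)\gg v,\qquad L^n(v1_{(-\infty,0)})(u_*)\gg v.\tag{12}$$

For $n\ge2$, the function $L^{n-1}(v1_{[0,\infty)})$ increases continuously from $0$ to $\rho^{n-1}v$. Its sum with $L^{n-1}(v1_{(-\infty,0)})$ is $\rho^{n-1}v$. Choose $u'$ at which the first components of the two functions are equal. The first component of one function is then at least $\rho^{n-1}v_1/2$ to the right of $u'$, and that of the other is at least this large to the left of $u'$.

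Apply $L$ once more and evaluate at $u_*=u'+w+1$. Since $k_p$ is positive, every component of both results is at least a fixed positive multiple of $\rho^{n-1}$. This proves (12) for large $n$.

For small $\varepsilon'>0$ put $\xi=p+\varepsilon'v1_{[0,\infty)}$ and $\zeta=p-\varepsilon'v1_{(-\infty,0)}$. By (12), (Q1) and (Q3),
$$Q^n\xi\ge\xi(\cdot-u_*),\qquad Q^n\zeta\le\zeta(\cdot-u_*).$$
Some translate $\xi(\cdot-s)$ lies below $\alpha$. Iterating $Q_{c_2}^n$ gives $\xi(\cdot-s+j(nc_2-u_*))\le\alpha$ for all $j$. Since $\alpha(-\infty)=p$, this forces $nc_2\le u_*$.

Likewise, a translate of $\zeta$ lies above $\beta$, and $\beta(+\infty)=p$ forces $nc_1\ge u_*$. This contradicts $c_1<c_2$. $\square$

#### 6.2.3 Completion of the proof

**(a)** Let $\mathcal C^+$ be the set of $c$ with $Q^n\alpha_0(nc)\to z_+$, and let $\mathcal C^-$ be the set of $c$ with $Q^n\beta_0(nc)\to z_-$. These sets are disjoint. The first is closed under increasing $c$, and the second under decreasing $c$.

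For large $c$ we have $Q_c\alpha_0\ge\alpha_0$, so $c\notin\mathcal C^-$. Similarly, very negative $c$ are not in $\mathcal C^+$. By Lemma 3 there is a real number $c_\uparrow$ with $(c_\uparrow,\infty)\subset\mathcal C^+$ and $(-\infty,c_\uparrow)\subset\mathcal C^-$.

The assertion about $H$ follows from $\alpha_0\le H\le\beta_0$ and $h^n(\mathbf 0)\le Q^nH\le h^n(\mathbf 1)$. It shows that $c_\uparrow$ does not depend on $\varepsilon$.

Reversing the order of the strategies preserves B1–B3 and yields $c_\downarrow$. It also shows that $Q^n(a1_{(-\infty,0)})(nc)\to z_+$ for $c<c_\downarrow$.

**(b)** Take $c_\uparrow<c_1<c_2<c_\downarrow$, and let $U=\{z:a\ll z\ll z_++\varepsilon v_+\}$. By the proof of (a) and by (Q2), we can choose first $K$ and then $\ell_0$ so that
$$Q^K(a1_{[0,\ell_0]})(Kc_1)\gg a,\qquad Q^K(a1_{[-\ell_0,0]})(Kc_2)\gg a,\qquad h^K(\mathbf 1)\ll z_++\varepsilon v_+.$$
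Suppose $x^0\ge a$ on $[0,\ell]$. By translation and comparison, $Q^Kx^0$ takes values in $U$ on
$$[Kc_1,\ Kc_1+\ell-\ell_0]\ \cup\ [Kc_2+\ell_0,\ Kc_2+\ell].$$
For large $\ell$ this is an interval of length $\ell+K(c_2-c_1)$. So $U$ is spreading. The case $c_\downarrow<c_\uparrow$ is symmetric.

**(c)** Solve the equations for $\tilde f$ and $f$ with the same input and the same initial point. Their difference $e$ satisfies $\dot e=P(t)e+(\tilde f-f)(\tilde z,y)$, where $P$ is bounded and has nonnegative off-diagonal entries. The forcing term is nonnegative, and after one unit of time it is uniformly positive. Letting the initial time tend to $-\infty$ gives $\tilde Qx\ge Qx+\epsilon_1\mathbf 1$ for all $x$, with a fixed $\epsilon_1>0$.

The profiles $Qx$ are uniformly Lipschitz, so $\tilde Qx\ge Q_{\pm\epsilon_2}x$ for some $\epsilon_2>0$. Hence $\tilde Q^nH(nc)\ge Q^nH(n(c+\epsilon_2))$. For $c>c_\uparrow-\epsilon_2$ the right side tends to $z_+$, so the left side cannot tend to $\tilde z_-$. Thus $\tilde c_\uparrow\le c_\uparrow-\epsilon_2$. The same argument for $\mathbf 1-H$ gives $\tilde c_\downarrow\ge c_\downarrow+\epsilon_2$. $\square$

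### 6.3 Proof of Proposition 1

Here $z=x_2$. By decreasing $b$ we may assume $h(b)<b$. Fix $b'\in(h(b),b)$. On the rectangle $[b',b]\times[0,b]$ we have $f\le-\gamma$ for some $\gamma>0$. We take $\gamma$ no larger than the mutation constant of the given rule.

Let $\mu<\gamma$. On this rectangle, redefine
$$p_{21}=\mu(1-z),\qquad p_{12}=\mu(1-z)-f(z,y).$$
Both switching probabilities decrease by the same amount, so the mean field is unchanged. The new rule satisfies A2 with constant $\mu$. It also satisfies $p_{12}\ge\gamma z$ and $p_{11}\ge\gamma(1-z)$ everywhere.

Put $\ell=\lceil r+w\rceil+1$. As in (9), from any history the process reaches $z=0$ within one unit of time, and stays there for $\ell$ further units, with probability at least $\gamma^{(\ell+3)N}$. Hence there is $T$, with $NT+1\le e^{C_2(r+1)N}$, such that such a stay is completed within $[t-T,t]$ except with probability $e^{-N}$. The constant $C_2$ does not depend on $r$, $N$ or $\mu$.

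After the first such stay, $\bar X_2\le b$ until $X_2$ exceeds $b$. During this period consider $V=(\gamma/\mu)^{NX_2}$. When $X_2\in[b',b]$, its expected relative increment is at most
$$\mu(\gamma/\mu-1)-\gamma(1-\mu/\gamma)=0.$$
When $X_2<b'$, its next value is at most $(\gamma/\mu)^{Nb'+1}$. By optional stopping, the probability that $X_2$ exceeds $b$ by time $t$ is at most
$$(NT+1)(\mu/\gamma)^{N(b-b')-1}.$$
This is at most $e^{-N}$ if $N\ge2/(b-b')$ and $C'$ is large. $\square$

### 6.4 Delayed replicator equations

#### 6.4.1 Proof of Theorem 3

Choose $G<L$ strictly between the two sides of (6). The right side of (6) is nonnegative, so $G>0$. Take $\varepsilon$ so small that $\pi_s(y)-\pi_j(y)\ge L$ whenever $j\ne s$ and $y_s\ge1-\varepsilon$.

Consider a cascade with $x_s^0\ge1-\varepsilon$ on $[0,\ell]$, and put $z=x_s^1$. On $[w,\ell-w]$,
$$\dot z\ge Lz(1-z)+\mu(1-dz)=L(z+a_1)(a_2-z),$$
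where $a_1\sim\mu/L$ and $1-a_2\sim(d-1)\mu/L$ as $\mu\to0$.

Compare $z$ with the solution of the corresponding equation that starts from $0$ at time $w$. Along that solution, $\log\frac{z+a_1}{a_2-z}$ grows at the constant rate $L(a_1+a_2)=L+O(\mu)$. So $z>1-\varepsilon$ from time $w+(1+o(1))L^{-1}\log(1/\mu)$ until time $\ell-w$. If $\ell=\ell(\mu)$ is large enough, we also have $1-z(\ell-w)\le2(1-a_2)=O(\mu)$.

At all times $\frac d{dt}(1-z)\le G(1-z)+d\mu$. Hence $z>1-\varepsilon$ for a further time $(1-o(1))G^{-1}\log(1/\mu)$.

These bounds are uniform over cascades. They give an interval $J$ of length
$$\ell-2w+\bigl(G^{-1}-L^{-1}+o(1)\bigr)\log(1/\mu),$$
which exceeds $\ell$ when $\mu$ is small. $\square$

#### 6.4.2 Proof of Corollary 1

Condition (6) reads $b-c>c$ for stag and $c>b-c$ for hare. Part (a) follows from Theorems 1 and 3.

For (b), the number of stag hunters is a birth–death chain. Put $\lambda_+(z)=z[g(z)]_++\mu$ and $\lambda_-(z)=(1-z)[-g(z)]_++\mu$. By detailed balance, the stationary weight of $k$ is proportional to
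$$\binom Nk\prod_{j=0}^{k-1}\frac{\lambda_+(j/N)}{\lambda_-((j+1)/N)}.$$
As $N\to\infty$, the logarithm of this expression divided by $N$ converges, uniformly in $z=k/N$, to
$$-z\log z-(1-z)\log(1-z)+\int_0^z\log(\lambda_+/\lambda_-).$$
Divide this function by $\log(1/\mu)$ and let $\mu\to0$. By dominated convergence, the result tends uniformly to $|z-z^*|-z^*$, where $z^*=(c/b)^{1/(n-1)}$. The unique maximizer of this limit is $1$ if $z^*<1/2$, and $0$ if $z^*>1/2$. $\square$

### 6.5 Global games

#### 6.5.1 Imitation is responsive

**Lemma 4.** *The field (5) is $3d^2\mu$-responsive.*

*Proof.* Fix $y$ and a best reply $k$. Put $g_i=\pi_k(y)-\pi_i(y)\ge0$, and let $q_i=x_i/x_k$ for $t>0$. Then
$$\dot q_i=-g_iq_i+\mu(1-q_i)/x_k.$$
When $q_i\ge1$, this is at most $-\mu q_i(q_i-1)$. So $q_i\le(1-e^{-\mu t})^{-1}\le2$ for $t\ge1/\mu$.

From then on $1/x_k\le2d$, and therefore $\dot q_i\le-g_iq_i+2d\mu$. At time $T=2/\mu$ we obtain
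$$g_iq_i\le2g_ie^{-g_i/\mu}+2d\mu\le(1+2d)\mu.$$
Finally, $R(x(T),y)\le\sum_ig_iq_i\le3d^2\mu$. $\square$

#### 6.5.2 Proof of Theorem 4

**(a)** Start from $\phi\equiv d$, and repeatedly replace $\phi(u)$ by the greatest maximizer of (7). By supermodularity, this produces a decreasing sequence of nondecreasing functions. Its pointwise limit is a monotone equilibrium.

Strategy $1$ is strictly dominant for very negative $\theta$, and strategy $d$ for very positive $\theta$. Hence the $d-1$ signal thresholds of these equilibria are bounded uniformly in $\sigma$. They converge along some sequence $\sigma\to0$, and a selection exists at every $\theta$ other than their limits.

**(b)** Absorb the term $\theta i$ into $A$, so that $\theta=0$. Fix $\sigma>0$ and a monotone equilibrium $\phi$ with $\phi=s$ on $[-1,1]$. Let $M=\max_{i,j,k}|a_{kj}-a_{ij}|$, and put
$$\omega(t)=\sup_{|t'|\le t}\int|\kappa(v+t')-\kappa(v)|\,dv.$$
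Then $\omega(t)\to0$ as $t\to0$. Take $\varepsilon>0$ and $\chi>0$ small enough that $2M\varepsilon+M\omega(\chi)\le\sigma/2$, and put $\varrho=\sigma\varepsilon/8$.

Let $F$ be $\varrho$-responsive, with time $T$. In any cascade, $\nu*x^n$ varies by at most $\omega(T/w)$ on intervals of length $T$. By Gronwall's inequality, $R(x^{n+1},\nu*x^n)\le2\varrho$ everywhere once $w$ is large. Measuring time in units of $w$, we have
$$R\bigl(x^{n+1}(u),(\kappa*x^n)(u)\bigr)\le2\varrho\qquad(u\in\mathbb R).\tag{13}$$

For $b\ge0$ define
$$\psi_b^-(u)=\min\{s,\phi(b-|u|)\},\qquad\psi_b^+(u)=\max\{s,\phi(|u|-b)\}.$$
Call a profile *$b$-confined* if, at every $u$, it gives mass at most $\varepsilon$ to the strategies outside $[\psi_b^-(u),\psi_b^+(u)]$. We claim that if $x^n$ is $b$-confined, then $x^{n+1}$ is $(b+\chi)$-confined, with $\varepsilon/2$ in place of $\varepsilon$.

Since $\kappa$ and $\psi_b^\pm$ are even, it suffices to consider $u\ge0$. Put $u'=\min\{b+\chi-u,-1\}$ and $k=\phi(u')$, so that $k=\psi_{b+\chi}^-(u)$. For $|v|\le1$,
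$$\psi_b^-(u-v)\ge\phi(u'-\chi+v).\tag{14}$$
Indeed, the right side is at most $s$. If $u\ge v$, then $b-|u-v|\ge u'-\chi+v$. If $u<v$, then $b-|u-v|\ge-1$, and the left side equals $s$.

Let $i<k$. The function $D(j)=a_{kj}-a_{ij}$ is nondecreasing. By confinement and (14), the advantage of $k$ over $i$ against $(\kappa*x^n)(u)$ is at least
$$\int\kappa(v)D\bigl(\phi(u'-\chi+v)\bigr)\,dv-2M\varepsilon\ \ge\ \int\kappa(v)D\bigl(\phi(u'-v)\bigr)\,dv-\frac\sigma2.$$
By (7), the last integral is at least $-\sigma u'(k-i)\ge\sigma$. So every strategy below $\psi_{b+\chi}^-(u)$ earns at least $\sigma/2$ less than a best reply.

The same argument with the order reversed applies to the strategies above $\psi_{b+\chi}^+(u)$. By (13), all these strategies together have mass at most $4\varrho/\sigma=\varepsilon/2$ in $x^{n+1}(u)$. This proves the claim.

Choose $\ell>0$ such that $\phi=1$ on $(-\infty,-\ell]$ and $\phi=d$ on $[\ell,\infty)$. Every profile with $x_s^0\ge1-\varepsilon$ on $[-\ell,\ell]$ is then $0$-confined. By the claim, $x_s^K\ge1-\varepsilon/2$ on $[-K\chi,K\chi]$ for every $K\geq1$. Taking $K\chi>\ell$ shows that $\{x_s>1-\varepsilon\}$ is spreading. $\square$
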